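# A short proof of sampling bounds for learning sparse approximations in high dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Samples of a high-dimensional function are often costly, so it matters where they are taken. Cardenas, Dexter, Moraga and Adcock bounded the number of suitably distributed random samples that suffice to learn a sparse approximation of a Hilbert-valued function. They used weighted least squares for a known support, and ℓ¹-minimization in a finite, linearly independent dictionary for an unknown one. We ask: *how little machinery do these guarantees require?* We derive both from one lower bound for sums of squares, proved by combining minimum-norm interpolation with a binomial estimate for order statistics. The proof uses no chaining, decomposition into amplitude levels or matrix concentration. For an unknown support it also saves a logarithmic factor in their bound.**

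## I. Introduction

Fix a probability space $(D,\mathcal D,\rho)$, a complex Hilbert space $\mathbb V$ and a finite-dimensional subspace $\mathbb V_h$ with orthogonal projection $\mathcal P_h$. All functions are defined pointwise. The task is to approximate $f\in L^2_\rho(D;\mathbb V)$ from data

$$v_i=f(y_i)+e_i\in\mathbb V_h,\qquad i=1,\dots,m,$$

where the points $y_i\sim\mu_i$ are independent and the errors $e_i$ are arbitrary.

Given $\phi_1,\dots,\phi_n\in L^2_\rho(D)$ and scalar or $\mathbb V$-valued coefficients $c$, put $g_c=\sum_jc_j\phi_j$. We write $\|g\|$ for the $L^2_\rho$-norm and $\|c\|_p$ for the $\ell^p$-norm of $(\|c_j\|_{\mathbb V})_j$. For a weight $w:D\to(0,\infty)$, let

$$\|g\|_{\rm disc}^2=\frac1m\sum_{i=1}^mw(y_i)\|g(y_i)\|_{\mathbb V}^2,$$

with the same notation for arrays such as $v$ and $e$. The letter $C$ denotes a sufficiently large absolute constant.

Our purpose is a short proof of Theorems 2.1 and 2.2 of [1]. They are stated informally there, and their sample bounds are made precise in [2]. Section II gives precise versions under the same numbers and compares the argument with earlier ones. Section III contains the proofs.

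## II. Main Results

Each of the two cases specifies a function $K:D\to[0,\infty)$. Our only assumptions on the sampling are that, for some finite $\Gamma$,

$$\mathbb E\|g_z\|_{\rm disc}^2=\|g_z\|^2\ \ \text{for all }z\in\mathbb C^n,\qquad w(y_i)K(y_i)\le\Gamma^2\ \ \text{a.s. for all }i.\tag{1}$$

Let $\bar K=\int K\,d\rho$. The following schemes satisfy (1).

- *Monte Carlo (MC) sampling.* Take $\mu_i=\rho$, $w=1$ and $\Gamma^2=\|K\|_{L^\infty_\rho}$, provided this is finite.
- *Weighted sampling* (cf. [2]–[4]). Take $1/w=\frac12+K/(2\bar K)$ and $d\mu_i=d\rho/w$. Then $\Gamma^2=2\bar K$ works. Also $w\le2$, so $\|\cdot\|_{\rm disc}$ is at most $\sqrt2$ times the supremum norm.
- *Discrete weighted sampling.* The mean of an integrable $\mathbb R^N$-valued map is a finite convex combination of its values [5]. Hence some finitely supported probability measure $\rho'$ gives $K$ and all $\phi_j\overline{\phi_k}$ the same integrals as $\rho$. Take $d\mu_i=d\rho'/w$, with $w$ and $\Gamma$ as in the previous scheme.

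For $c\in\mathbb V^n$, we measure accuracy and stability by

$$E(c)=\|f-\mathcal P_hf\|+\|f-g_c\|,\qquad \eta(c)=\|f-g_c\|_{\rm disc}+\|e\|_{\rm disc}.$$

**Case (i): known $S$.** A set $S$ of at most $s$ dictionary elements is given. Let $\phi_1,\dots,\phi_n$, where $1\le n\le s$, be an orthonormal basis of their span. Set $K=\sum_j|\phi_j|^2$, so that $\bar K=n$. The approximation is $\hat f=g_{\hat c}$, where

$$\hat c\in\operatorname*{argmin}_{z\in\mathbb V_h^n}\ \|g_z-v\|_{\rm disc}.\tag{2}$$

**Theorem 2.1 (Least squares; known $S$):** *Assume (1), let $0<\epsilon<1$, and suppose that $m\ge C\Gamma^2\log(2\Gamma^2/\epsilon)$. With probability at least $1-\epsilon$, for all $f$, all data and all $c\in\mathbb V^n$, every solution of (2) satisfies*

$$\|f-\hat f\|\le E(c)+10\,\eta(c).$$

*In particular, $m\ge Cs\log(2s/\epsilon)$ suffices for either weighted scheme. For fixed $s$ and $\epsilon$, the number of MC samples needed can be arbitrarily large.*

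The usual proof [2], [3] invokes a matrix Chernoff inequality [6]. Here the result is the Euclidean case of the estimate used for unknown $S$.

**Case (ii): unknown $S$.** Now $\phi_1,\dots,\phi_n$ is the whole dictionary, with Riesz bounds $0<a\le b$:

$$a\|z\|_2^2\le\|g_z\|^2\le b\|z\|_2^2,\qquad z\in\mathbb C^n.$$

Set $K=\max_j|\phi_j|^2$, $\theta^2=\bar K$ and $\Theta^2=\|K\|_{L^\infty_\rho}$, so that $\theta\le\Theta$. The approximation $\hat f=g_{\hat c}$ comes from the square-root LASSO [7], [8]:

$$\hat c\in\operatorname*{argmin}_{z\in\mathbb V_h^n}\ \lambda\|z\|_1+\|g_z-v\|_{\rm disc}.\tag{3}$$

Write $\sigma_s(c)=\min_{|S|\le s}\|c_{S^c}\|_1$.

**Theorem 2.2 (ℓ¹-minimization; unknown $S$):** *Assume (1). Let $1\le s\le n$, $0<\epsilon<1$ and $0<\lambda\le\frac1{20}\sqrt{a/s}$, and suppose that*

$$m\ge C\,\frac{\Gamma^2s}{a}\left(\log\frac{en}{s}\,\log\frac{2\Gamma^2s}{a}+\log\frac1\epsilon\right).\tag{4}$$

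*With probability at least $1-\epsilon$, for all $f$, all data and all $c\in\mathbb V^n$, every solution of (3) satisfies*

$$\|f-\hat f\|\le E(c)+\sqrt{a/s}\,\big(\sigma_s(c)+\eta(c)/\lambda\big).$$

*One may take $\Gamma^2=2\theta^2$ for either weighted scheme, and $\Gamma^2=\Theta^2$ for MC sampling if $\Theta<\infty$. There are orthonormal dictionaries with $\theta=1$ and arbitrarily large $\Theta$.*

If $g_c=f_S$ is an $s$-term approximation and $\lambda=\frac1{20}\sqrt{a/s}$, the error is at most $E(c)+20\eta(c)$. It thus depends only on $f-f_S$, the noise and $f-\mathcal P_hf$, as required in [1]. The sample condition of [1], in the precise form of [2], is

$$m\gtrsim\frac ba\,\frac{\theta^2s}{a}\left(\log(en)\log^2\Big(e\,\frac ba\,\frac{\theta^2s}{a}\Big)+\log\frac2\epsilon\right).$$

Since $b\ge a$ and $\theta^2\ge a$, it implies (4) for the weighted schemes.

The established route to such bounds passes through the robust null space property. For Riesz systems, that property is deduced from a deviation inequality proved by generic chaining [9], building on [10], [11]. By this route, Adcock, Brugiapaglia and Gupta [12] have already removed the dependence on $b$ for scalar functions and MC samples.

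The closest work is that of Burstein, Iosevich and Krause [13]; see also [14]. For orthogonal transforms with entries of equal modulus, they obtain restricted isometries from $O(s\log(2s)\log(2en/s))$ rows. Two of their ideas are essential here: a single potential pays for all corrections to an approximant, and the corrections are counted within two independent samples. Their proof runs an exponential-weights predictor through a geometric grid of thresholds, reconstructs amplitude bands from its mistakes, and sums weighted estimates over the bands.

We replace the predictor by minimum-norm interpolants, and the thresholds and bands by one comparison of order statistics. This suffices because recovery needs only a lower bound, a principle familiar from [15], [16].

## III. Proofs

Let $q\ge2$ be an integer, $p=q/(q-1)$ and $x\cdot z=\sum_jx_jz_j$. Both theorems rest on the following estimate.

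**Proposition 3.1 (A lower bound for sums of squares):** *Let $X_1,\dots,X_m$ be independent random vectors in $\mathbb C^n$ with $\|X_i\|_q\le1$, and put $Q(z)=\sum_i|X_i\cdot z|^2$. Let $0<\delta,\epsilon<1$ and*

$$m\ge C\delta^{-1}\big(q\log(2/\delta)+\log(1/\epsilon)\big).$$

*Then, with probability at least $1-\epsilon$,*

$$\mathbb EQ(z)\le16\,Q(z)+\delta m\|z\|_p^2\qquad\text{for all }z\in\mathbb C^n.$$

### A. Minimum-norm interpolation

We use the classical uniform convexity inequality [17]

$$\Big\|\frac{u+u'}2\Big\|_p^2\le\frac{\|u\|_p^2+\|u'\|_p^2}{2}-\frac{p-1}4\|u-u'\|_p^2.\tag{5}$$

For completeness, put $d=u'-u$ and $\xi=u+td$ for $0\le t\le1$. By a small perturbation, we may assume that no coordinate of $\xi$ ever vanishes. Differentiating twice and applying Hölder's inequality gives

$$\frac{d^2}{dt^2}\|\xi\|_p^2\ge2(p-1)\|\xi\|_p^{2-p}\sum_j|\xi_j|^{p-2}|d_j|^2\ge2(p-1)\|d\|_p^2,$$

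which implies (5).

Uniform convexity has been used to bound random processes by chaining [18], [19]. Below it controls a greedy selection of the kind used for core-sets [20], whose outcomes we count as in sample compression [21].

**Lemma 3.2 (Square-summable errors):** *Let $m\ge q$ and let $x_1,\dots,x_{2m}\in\mathbb C^n$ satisfy $\|x_i\|_q\le1$. There are sets $\mathcal N_k\subset\mathbb C^n$, $q\le k\le m$, with $|\mathcal N_k|\le(5m/q)^{2k}$ and the following property. Whenever $\|z\|_p\le1$, there are $u_k\in\mathcal N_k$ such that*

$$\sum_{k=q}^mr_k^2\le20q,\qquad\text{where }r_k=\max_i|x_i\cdot(z-u_k)|.$$

*Proof:* Divide the square $[-1,1]^2\subset\mathbb C$ into $\lceil\sqrt{m/q}\rceil^2\le4m/q$ equal closed square cells. Their diameter $\tau$ satisfies $\tau^2\le8q/m$.

Choose $k$ indices $i$ and a cell for each, and require each $x_i\cdot u$ to lie in its cell. If these convex constraints are feasible, put their solution $u$ of least $\ell^p$-norm into $\mathcal N_k$. For $k\ge q$, counting the choices gives

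$$|\mathcal N_k|\le\binom{2m}k\Big(\frac{4m}q\Big)^k\le\Big(\frac{2em}q\cdot\frac{4m}q\Big)^k\le\Big(\frac{5m}q\Big)^{2k}.$$

Given $z$, start with no constraints and $u_0=0$. At step $k=0,\dots,m$, pick an unused index $i$ that maximizes $|x_i\cdot(z-u_k)|$. Add the constraint that $x_i\cdot u$ lie in a chosen cell containing $x_i\cdot z$, and let $u_{k+1}$ be the new least-norm solution. Since $z$ is always feasible, all these solutions have norm at most $1$.

At previously used indices, the residual of $u_k$ is at most $\tau$. At the new index, the residual of $u_{k+1}$ is at most $\tau$. The greedy choice and Hölder's inequality therefore give

$$r_k\le\|u_{k+1}-u_k\|_p+\tau.$$

The midpoint of $u_k$ and $u_{k+1}$ satisfies the first $k$ constraints, so its norm is at least $\|u_k\|_p$. Since $1/(p-1)=q-1$, (5) yields

$$\|u_{k+1}-u_k\|_p^2\le2(q-1)\big(\|u_{k+1}\|_p^2-\|u_k\|_p^2\big).$$

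The right side telescopes. Hence $\sum_{k=q}^mr_k^2\le4q+2m\tau^2\le20q$. ∎

### B. Proof of Proposition 3.1

We use the double sample of Vapnik and Chervonenkis [22]. Draw two independent copies of the sequence. For each $i$, let a fair coin decide which of the two $i$th vectors is called $X_i$ and which $X_i'$. The resulting sequences are again independent copies. Put $Q'(z)=\sum_i|X_i'\cdot z|^2$.

Condition on the draws, so that only the coins are random. The hypothesis ensures $m\ge q$, so Lemma 3.2 applies to the $2m$ vectors.

*Step 1: compare order statistics.* Let $\alpha_j(u)$ be the $j$th largest of the numbers $\max\{|X_i\cdot u|,|X_i'\cdot u|\}$, and let $\beta_j(u)$ be the $j$th largest of the numbers $|X_i\cdot u|$. Both are zero for $j>m$. Note that $\alpha_j(u)$ does not depend on the coins.

Fix $u$ and $j\le m/4$. In each of the $4j$ pairs with the largest maxima, $|X_i\cdot u|\ge\alpha_{4j}(u)$ holds independently with probability at least $1/2$. Thus, for $B\sim\mathrm{Bin}(4j,1/2)$,

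$$\mathbb P\big(\beta_j(u)<\alpha_{4j}(u)\big)\le\mathbb P(B<j)\le3^j\,\mathbb E3^{-B}=(16/27)^j\le e^{-j/2}.$$

For $j>m/4$ the event on the left is empty. Set

$$L=\big\lceil4\log(8m/q)+(2/q)\log(1/\epsilon)\big\rceil.$$

By a union bound,

$$\alpha_{4kL}(u)\le\beta_{kL}(u)\qquad\text{for all }q\le k\le m\text{ and }u\in\mathcal N_k,\tag{6}$$

except with probability at most

$$\sum_{k\ge q}(5m/q)^{2k}e^{-kL/2}\le\epsilon\sum_{k\ge2}(5/8)^{2k}\le\epsilon/2.$$

*Step 2: square and sum.* Assume (6), let $\|z\|_p\le1$, and take $u_k$ and $r_k$ from the lemma. Changing every entry of a list by at most $r_k$ changes each order statistic by at most $r_k$. Hence

$$\alpha_{4kL}(z)\le\beta_{kL}(z)+2r_k.$$

The sequences $\alpha_j(z)$ and $\beta_j(z)$ are nonincreasing and bounded by $1$. Grouping their terms in blocks of length $4L$ and $L$, respectively, gives

$$\begin{aligned}Q'(z)&\le4qL+4L\sum_{k=q}^m\alpha_{4kL}(z)^2\\&\le4qL+8L\sum_{k=q}^m\beta_{kL}(z)^2+32L\sum_{k=q}^mr_k^2\\&\le8Q(z)+644\,qL.\end{aligned}\tag{7}$$

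Averaging over the draws, the bound $Q'(z)\le8Q(z)+644qL$ holds on the whole unit ball with probability at least $1-\epsilon/2$.

*Step 3: remove the second sample.* Call a realization of $(X_i)$ bad if some $z$ with $\|z\|_p\le1$ satisfies

$$M:=\mathbb EQ(z)>16Q(z)+1288\,qL.$$

Fix a bad realization and such a $z$. Then $Q'(z)$ is a sum of independent $[0,1]$-valued variables, with mean $M$ and variance at most $M$. By Chebyshev's inequality, $Q'(z)\ge M/2$ with probability at least $1-4/M\ge1/2$, and in that event (7) fails. By Fubini's theorem, bad realizations have probability at most $\epsilon$.

Finally, $\log(8t)/t$ decreases for $t\ge1$, so the hypothesis on $m$ gives

$$\frac{qL}m\le\frac{5\log(8m/q)}{m/q}+\frac{2\log(1/\epsilon)}m=O\Big(\frac{\log C}{C}\Big)\,\delta.$$

For large $C$ we obtain $1288\,qL\le\delta m$. Homogeneity in $z$ completes the proof. ∎

### C. Proof of Theorems 2.1 and 2.2

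*Norm inequalities.* Applying (1) to $\phi_1$ gives $\Gamma^2\ge\|\phi_1\|^2$. Both choices of $\delta$ below are therefore less than $1$.

In Case (i), apply Proposition 3.1 with

$$q=2,\qquad X_i=\frac{\sqrt{w(y_i)}}{\Gamma}\,(\phi_j(y_i))_j,\qquad\delta=\frac1{4\Gamma^2}.$$

With probability at least $1-\epsilon$, every $z\in\mathbb C^n$ satisfies $\|g_z\|^2\le16\|g_z\|_{\rm disc}^2+\frac14\|g_z\|^2$. Hence

$$\|g_z\|^2\le25\|g_z\|_{\rm disc}^2.\tag{8}$$

In Case (ii), take

$$q=2+\lfloor\log(n/s)\rfloor,\qquad X_i=\frac{\sqrt{w(y_i)}}{\Gamma n^{1/q}}\,(\phi_j(y_i))_j,\qquad\delta=\frac a{32e^2\Gamma^2s}.$$

Condition (4) supplies the required number of samples. With probability at least $1-\epsilon$, every $z\in\mathbb C^n$ satisfies

$$\|g_z\|^2\le16\|g_z\|_{\rm disc}^2+\delta\Gamma^2n^{2/q}\|z\|_p^2.$$

By Hölder's inequality,

$$n^{1/q}\|z\|_p\le(n/s)^{1/q}\|z\|_1^{1-2/q}\big(\sqrt s\|z\|_2\big)^{2/q}\le e\max\{\|z\|_1,\sqrt s\|z\|_2\}.$$

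The term containing $\delta$ is thus at most $\frac a{32s}\|z\|_1^2+\frac1{32}\|g_z\|^2$. With $\kappa=\sqrt{a/s}$, rearranging gives

$$\|g_z\|^2\le25\|g_z\|_{\rm disc}^2+\frac{\kappa^2}{16}\|z\|_1^2.\tag{9}$$

Inequalities (8) and (9), and the lower Riesz bound, extend to $z\in\mathbb V_h^n$. Indeed, apply them to the coordinate vectors $z^{(l)}\in\mathbb C^n$ in an orthonormal basis of $\mathbb V_h$, and sum over $l$. The squared Hilbertian norms add, and $\sum_l\|z^{(l)}\|_1^2\le\|z\|_1^2$ by Minkowski's inequality.

*Error bounds.* We follow the usual comparison of objective values (cf. [2], [7], [8]). Fix $c\in\mathbb V^n$ and put $c'=(\mathcal P_hc_j)_j$, $z=\hat c-c'$ and $\eta=\eta(c)$. Since $\mathcal P_h$ is a contraction that fixes the data,

$$\|g_{c'}-v\|_{\rm disc}\le\eta,\qquad\|f-\hat f\|\le E(c)+\|g_z\|.$$

It remains to bound $\|g_z\|$.

In Case (i), minimality gives $\|g_z\|_{\rm disc}\le2\eta$. Then (8) gives $\|g_z\|\le10\eta$.

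In Case (ii), let $S$ attain $\sigma=\sigma_s(c)$. The triangle inequality gives

$$\|\hat c\|_1\ge\|c'\|_1+\|z\|_1-2\|z_S\|_1-2\sigma,\qquad\|g_{\hat c}-v\|_{\rm disc}\ge\|g_z\|_{\rm disc}-\eta.$$

Also $\|z_S\|_1\le\sqrt s\|z\|_2\le\|g_z\|/\kappa$. Comparing the objective in (3) at $\hat c$ and $c'$ therefore yields

$$\|g_z\|_{\rm disc}+\lambda\|z\|_1\le\frac{2\lambda}\kappa\|g_z\|+2\lambda\sigma+2\eta.$$

By (9) and the assumption $5\le\kappa/(4\lambda)$,

$$\|g_z\|\le\frac\kappa{4\lambda}\big(\|g_z\|_{\rm disc}+\lambda\|z\|_1\big)\le\frac12\|g_z\|+\frac\kappa2\Big(\sigma+\frac\eta\lambda\Big).$$

Thus $\|g_z\|\le\kappa(\sigma+\eta/\lambda)$, as claimed.

*Failure of MC sampling.* Let $\rho$ be uniform on $[0,1]$, let $\mathbb V=\mathbb V_h=\mathbb C$, and for $0<t<1$ put

$$\phi_j(y)=t^{-1/2}e^{2\pi\mathrm ijy/t}\,\mathbf 1_{[0,t]}(y),\qquad j=1,\dots,n.$$

These functions are orthonormal, with $\theta=1$ and $\Theta^2=1/t$. With probability at least $1-mt$, all MC samples miss $[0,t]$. In that event $\phi_1$ and $-\phi_1$ produce the same noiseless data, although either error bound requires exact recovery of both. MC sampling therefore needs $m\ge(1-\epsilon)/t$, which is unbounded as $t\to0$. ∎

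## IV. Conclusion

Both guarantees of [1] follow from Proposition 3.1, with $q=2$ for a known support and $q$ of order $\log(en/s)$ for an unknown one. Its proof consists of a telescoping sum, a binomial union bound and Chebyshev's inequality.

The argument is one-sided, and its constants have not been optimized. It does not give the restricted isometry estimates of [9], [13], or a bound on the condition number of the least-squares problem. For general sampling in Case (i), matrix Chernoff bounds give $\log(2s/\epsilon)$ where we have $\log(2\Gamma^2/\epsilon)$; for the weighted schemes, both methods give $m\gtrsim s\log(2s/\epsilon)$. None of these refinements is needed for the two theorems of [1].
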